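# Sub-Packetization versus Proof of Work in Distributed Encoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed encoding, $K$ sources send their symbols to $N$ encoding nodes, and up to $\beta$ sources may send different versions to different nodes. Abadi Khooshemehr and Maddah-Ali showed that with scalar linear MDS codes, recovering the honest symbols takes $\min\{N,K+2\beta(v-1)\}$ nodes. Here $v$ is a cap on the number of versions, enforced for example by proof of work. We ask whether the code can do the job of this cap if each symbol is split into $m$ subsymbols, with no extra storage. We study linear MDS codes over large fields, with $2\beta<K$ and $m\le K$.

Without a cap, the threshold grows linearly with $N$ if $m\le2\beta$. If $m>2\beta$, it is exactly $\tau_\infty=\lceil m(K-2\beta)/(m-2\beta)\rceil$ once $N\ge(2\beta+1)\tau_\infty$. In this regime one code achieves $\min\{K+2\beta(v-1),\tau_\infty\}$ for every $v$. No code that tolerates an uncapped adversary with at most $N/(2\beta+1)$ nodes does better for any $v$. For all linear codes, with $K\ge 2m$ and $N$ sufficiently large, we determine the excess of the threshold over $K$ asymptotically, for every $v$, as $m/\beta$ tends to $0$ or to $\infty$. Finally, when $\beta m=O(K)$, the threshold $\tau_\infty$ is attained with polynomial-time decoding.

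## I. Introduction

An erasure code is normally computed from one agreed copy of the data. In sharded blockchains and sensor networks there may be no such copy. Many parties produce the data, and each storage node encodes whatever reaches it. A dishonest party can then damage the data of the others simply by telling different nodes different things.

Abadi Khooshemehr and Maddah-Ali [1] formalized this as *distributed encoding*. Each of $K$ sources holds one symbol, each of $N$ nodes stores one symbol, and up to $\beta$ sources distribute up to $v$ versions each. For scalar linear codes and large $N$, the honest symbols can be recovered from any $K+2\beta(v-1)$ nodes, and no smaller number suffices. The guarantee therefore rests on the outside mechanism that limits $v$. If that mechanism fails, the decoder may need every node.

There is a simple way to do without the mechanism. Cut each message into $K$ pieces, encode each source separately, and give every node one coded piece per source. The sources then never interact, and $K$ nodes suffice. However, the number of pieces now grows with the system. Equivalently, a code on a given alphabet is linear only over a subfield of index $K$.

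This suggests our question: **how finely must the symbols be split before the cap on $v$ becomes unnecessary, and what is the threshold then?** The answer is $2\beta+1$ pieces, however large $K$ is. Beyond that point, splitting into $m$ pieces has the effect of capping the number of versions at $(K-2\beta)/(m-2\beta)$.

**Example 1.** Let $K=4$, $\beta=1$ and $m=3$. Node $n$ forms one random linear combination $c_{nk}$ of the three subsymbols that it receives from source $k$, and stores
$$\sum_{k=1}^4c_{nk}\,(1,\alpha_k,\alpha_k^2),$$
where the $\alpha_k$ are distinct. Two competing explanations of the stored data blame at most two sources in total. One combination of the three stored subsymbols eliminates both of them. This leaves one clean equation per node in the six subsymbols of the other two sources. Six nodes thus suffice for every $v$, whereas a scalar code needs $2v+2$.

The effect is larger in large systems. For $K=1000$, $\beta=5$ and $v=100$, a scalar code needs $1990$ nodes. With $m=50$, $1238$ nodes suffice with no cap at all.

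### A. Related work

The closest work is [1], which is the case $m=1$. We reuse its count of the differences between two sets of versions, and its method of splitting a null vector into two indistinguishable scenarios. Its authors conjecture that nonlinear codes can lower the threshold. We recall that an early version announced a nonlinear threshold of $K+\beta(v-1)+1$. We have not verified that statement and do not use it. The same authors studied inconsistent sources in coded sharding [2], [3] and in polynomial computation [4]. The thresholds in [1] and [4] grow with $v$.

The separate encoding described above is information dispersal [5] applied to each source, and we claim no novelty for the endpoint $m=K$. Verifiable dispersal [6] handles inconsistent writers through cryptography and communication between servers. Neither is available here. Byzantine source coding [7] also protects only honest sources, but has no layer of encoding nodes. In multiple-access network error correction [8], the adversary controls links. Sub-packetization is widely studied for node repair, as in [9]. We know of no study of its effect on inconsistent sources.

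Storing a syndrome across the sources, as in Example 1, is in the spirit of Wolf's tensor product codes [10]. Our fast decoder adapts the error-locator method in the form given by Pellikaan [11]. Our last converse starts from the concavity of block ranks, which Derksen and Makam [12] used for blow-ups of matrix spaces.

### B. Contributions

Throughout, codes are linear and MDS, $2\beta<K$, and $m\le K$.

1. We show that a threshold independent of both $v$ and $N$ exists exactly when $m>2\beta$. We determine it exactly when $N$ is at least $2\beta+1$ times its value (Theorem 1).
2. We give one code for all $\beta$ and $v$. It is optimal at every $v$ among codes that tolerate an uncapped adversary with at most $N/(2\beta+1)$ nodes (Theorem 2).
3. For large $N$ and $K\ge2m$, we show that this code is asymptotically optimal among all linear codes when $m\ll\beta$ or $m\gg\beta$ (Theorem 3).
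4. For the uncapped problem, we give a decoder that runs in polynomial time at the optimal threshold if $\beta m=O(K)$. With a somewhat larger number of nodes, it does so for all $m>2\beta$ (Theorem 4).

Section II formulates the problem and Section III states the results. Sections IV and V prove achievability and the converses. Section VI discusses what remains open.

## II. Problem Formulation

Let $\mathbb F$ be a finite field and write $[n]=\{1,\dots,n\}$. We assume $\beta\ge1$, $2\beta<K\le N$ and $1\le m\le K$, and we allow $v\in\mathbb N\cup\{\infty\}$.

A symbol is a vector in $\mathbb F^m$. Node $n\in[N]$ receives $x_{nk}\in\mathbb F^m$ from source $k\in[K]$ and stores
$$y_n=\sum_{k=1}^KG_{nk}x_{nk}\in\mathbb F^m,\qquad G_{nk}\in\mathbb F^{m\times m}.$$
We call $m$ the *sub-packetization*. Identifying $\mathbb F^m$ with an extension field shows that the storage and the adversary are those of [1]. Only the class of encoding functions is larger.

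An *execution* consists of an adversarial set $A\subset[K]$ with $|A|\le\beta$, together with the inputs $x_{nk}$. A source $k\notin A$ sends the same symbol $x_k$ to every node. A source $k\in A$ sends at most $v$ distinct symbols.

As in [1], a code is **$t$-correct** for $(\beta,v)$ if it has two properties.

- For every set $T$ of $t$ nodes, some decoder, given only $(y_n)_{n\in T}$, outputs $x_k$ correctly for all $k\notin A$ in every execution.
- It is MDS: when all sources are honest, any $K$ nodes determine all $K$ messages.

A $t$-correct code is also $t'$-correct for $t\le t'\le N$, and counting gives $t\ge K$. Let $t^*_m(N,K,\beta,v)$ be the least $t$ for which a $t$-correct code with sub-packetization $m$ exists over some finite field. Our converses hold over every field, and our constructions work over every sufficiently large field.

## III. Main Results

Define the *effective number of versions* and the corresponding threshold by
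$$v_m=\begin{cases}v,&m\le2\beta,\\[2pt]\min\left\{v,\dfrac{K-2\beta}{m-2\beta}\right\},&m>2\beta,\end{cases}\qquad\quad \tau_v=K+\lceil2\beta(v_m-1)\rceil .$$
For $m>2\beta$, this reads
$$\tau_v=\min\{K+2\beta(v-1),\ \tau_\infty\},\qquad\tau_\infty=\left\lceil\frac{m(K-2\beta)}{m-2\beta}\right\rceil .$$

**Theorem 1 (no cap).**

(a) If $m\le2\beta$, then $t_m^*(N,K,\beta,\infty)\ge1+N/(m+1)$.

(b) If $m>2\beta$ and $N\ge(2\beta+1)\tau_\infty$, then $t^*_m(N,K,\beta,\infty)=\tau_\infty$.

The threshold falls to $K$ at $m=K$. It is at most $\lceil(1+\varepsilon)K\rceil$ as soon as $m\ge2\beta(1+1/\varepsilon)$. The next theorem gives the exact trade-off for a designer who has a cap but wants to survive its failure.

**Theorem 2 (all caps at once).**

(a) Fix $N,K,m$. Over every sufficiently large field, there is a single code that is $\tau_v$-correct for all $(\beta,v)$ with $2\beta<K$ and $\tau_v\le N$.

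(b) Let $m>2\beta$. Suppose a code is $t_0$-correct for $(\beta,\infty)$, where $N\ge(2\beta+1)t_0$. If it is $t$-correct for $(\beta,v)$, then $t\ge\tau_v$.

A designer who trusts the cap might hope to do much better by giving up this protection. The third theorem limits that gain.

**Theorem 3 (all linear codes).** Let $2\le v<\infty$, let $N\ge N_0(K,m,\beta,v)$ be sufficiently large, and write $t^*_m=t^*_m(N,K,\beta,v)$.

(a) If $K\ge2m$, then
$$K+(1-4\eta)\,2\beta(v_m-1)\le t^*_m\le\tau_v,\qquad\eta=\sqrt{\frac{\min\{m,2\beta\}}{\max\{m,2\beta\}}}.$$

(b) If $m\le2\beta$, then
$$t^*_m\ge K+2\beta(v-1)-v\left(\sqrt{\beta(m-1)}+2(m-1)\right).$$

(c) If $K>2\beta+2\beta(m-1)v$, then $t^*_m=K+2\beta(v-1)$.

The error $\eta$ does not depend on $K$, $v$ or the field. So, up to lower-order terms, splitting into $m\ll\beta$ pieces gains nothing, and splitting into $m\gg\beta$ pieces gains exactly what the formula for $v_m$ predicts. For $m=1$, part (b) is the converse of [1] in our range of parameters.

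**Theorem 4 (fast decoding).** Let $m>2\beta$, let $\tau_\infty\le t\le N$, and let $g\ge0$ be the least integer with $t(m-2\beta+g)\ge m(K-\beta)$. Then $g\le\lceil\beta m/K\rceil$. Over every sufficiently large field, some code is $t$-correct for $(\beta,\infty)$ and can be decoded with $\binom Kg\,\mathrm{poly}(t)$ field operations.

In particular, $g=0$ when $t\ge m(K-\beta)/(m-2\beta)$. For $m\ge4\beta$, this requires at most $2\beta$ nodes more than $\tau_\infty$. Theorem 4 is proved in Appendix B.

## IV. Achievability Proof

This section proves Theorem 2(a), which gives the upper bounds in Theorems 1 and 3.

### A. Code Construction

Choose $u_{nk},w_{nk}\in\mathbb F^m$ independently and uniformly at random, and set
$$G_{nk}=u_{nk}w_{nk}^{\mathsf T}.$$
However many versions a source uses, it can move the content of a node in only one direction.

### B. Decoding Algorithm

For each $k$, the decoder looks for an execution that agrees with $(y_n)_{n\in T}$ and in which $k$ is honest. If it finds one, it outputs the message of $k$ in that execution.

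**Lemma 1.** An MDS code is $t$-correct if and only if the following holds. Whenever two executions, with adversarial sets $A$ and $A'$, store the same symbols on some $t$ nodes, they satisfy $x_k=x'_k$ for all $k\notin A\cup A'$.

*Proof.* No decoder can distinguish two such executions, so the condition is necessary. If it holds, the true execution and the one found by the decoder agree on each honest source, so the decoder is correct. ∎

### C. Correctness Proof

We use the following standard fact.

**Lemma 2.** Let $L_1,\dots,L_r$ be subspaces of a finite-dimensional space over $\mathbb F$. Draw $c$ vectors independently and uniformly from each. With probability at least $1-cr/|\mathbb F|$, these vectors span a space of dimension
$$\min_{I\subseteq[r]}\Big(\dim\sum_{i\in I}L_i+c(r-|I|)\Big).$$

By the defect form of Rado's theorem [13], this minimum is the largest possible dimension. The Schwartz–Zippel lemma [14], applied to one nonzero minor, gives the probability.

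Below, "with high probability" means with probability tending to one as $|\mathbb F|\to\infty$. The number of events we need is bounded in terms of $N$ and $K$, so a union bound makes all of them hold together.

**Step 1: The adversary's subspace.** Fix $T$ with $|T|=t\ge\tau_v$, and fix $A$ and $A'$. For each source and each of the two executions, fix the partition of $T$ according to the version received. Put $B=A\cup A'$, $H=[K]\setminus B$ and $h=|H|$.

For $k\in B$, let $P_k\subseteq\mathbb F^T$ be spanned by the indicator vectors of the parts of its two partitions. The indicators of either partition sum to the all-ones vector. Hence, as in [1, Lemma 2],
$$\sum_{k\in B}\dim P_k\le|B|+2\beta(v-1).$$
Let $E=\bigoplus_{n\in T}E_n$ with $E_n=\mathbb F^m$, and define
$$Z=\Big\{\Big(\sum_{k\in B}G_{nk}d_{nk}\Big)_{n\in T}:\ (d_{nk})_{n\in T}\in P_k\otimes\mathbb F^m\text{ for each }k\in B\Big\}\subseteq E.$$
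If the two executions agree on $T$, then $\big(\sum_{k\in H}G_{nk}(x_k-x'_k)\big)_{n\in T}\in Z$. It therefore suffices to show that the $hm$ columns of $(G_{nk})_{n\in T,k\in H}$ are independent in $Q=E/Z$.

**Step 2: There is enough room.** We have $\dim Z\le m(|B|+2\beta(v-1))$. Since every $G_{nk}$ has rank at most one, we also have $\dim Z\le t|B|$.

The condition $t\ge\tau_v$ means that $t\ge K+2\beta(v-1)$, or that $m(t-K)\ge2\beta(t-m)$. In the second case, $m(t-K)\ge|B|(t-m)$, because $t\ge K\ge m$. In either case,
$$\dim Q\ge hm.\tag{1}$$

**Step 3: The room is spread over the nodes.** With high probability, for each $n$ any $m$ of the vectors $u_{nk}$ are independent, and for each $k$ any $m$ of the vectors $w_{nk}$ are independent. Condition on the coefficients of the sources in $B$, which determine $Z$, and assume that they have these properties.

Let $S\subseteq T$ have size $s<m$. Each $P_k$ contains the constants, so the projection of $Z$ to $\bigoplus_{n\in S}E_n$ contains $\bigoplus_{n\in S}\operatorname{span}\{u_{nk}:k\in B\}$. The codimension of this projection is at most $s\max\{m-|B|,0\}\le sh$. It equals the codimension in $Q$ of the image $Q_S$ of $\bigoplus_{n\notin S}E_n$. By (1),
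$$\dim Q_S\ge h(m-s).\tag{2}$$

**Step 4: The honest columns are independent.** For $k\in H$, let $L_k$ be the image in $Q$ of $\bigoplus_{n\in T}\operatorname{span}(u_{nk})$. For $J\subseteq H$, the space $\sum_{k\in J}L_k$ is spanned by $|J|$ random vectors from the image of each $E_n$. By Lemma 2, with high probability,
$$\dim\sum_{k\in J}L_k=\min_{S\subseteq T}\big(\dim Q_S+|J||S|\big)\ge m|J|.$$
The last inequality is immediate for $|S|\ge m$, and it follows from (2) for $|S|<m$.

Given the $u_{nk}$, the $m$ columns of source $k$ are independent uniform vectors in $L_k$. A second application of Lemma 2 shows that all $hm$ columns are independent with high probability.

The same argument with $A=A'=\varnothing$ and $t=K$ gives the MDS property. Lemma 1 completes the proof. ∎

## V. Converse Proofs

Put $b=2\beta$ and $V=(\mathbb F^m)^K$. Let $V_B\subseteq V$ consist of the vectors supported on $B\subseteq[K]$, and write $G_nx=\sum_kG_{nk}x_k$. For a set $S$ of nodes, define
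$$X(S,B)=\{x\in V_B:G_nx=0\text{ for all }n\in S\},\qquad r(S,B)=m|B|-\dim X(S,B).$$
Thus $r(S,B)$ is the rank of $(G_{nk})_{n\in S,k\in B}$. All our attacks have the following form.

**Lemma 3.** Let a code be $t$-correct for $(\beta,v)$, and let $|B|\le b$. Let $S_1,\dots,S_a$ be disjoint sets of nodes, with $a\le v$ and total size $t'\ge t$.

(i) Suppose $x^{(1)},\dots,x^{(a)}\in V$ agree outside $B$, and $G_nx^{(i)}=0$ for all $n\in S_i$. Then they vanish outside $B$.

(ii) We have $t'm\ge(K-|B|)m+\sum_ir(S_i,B)$.

*Proof.* Split $B$ into disjoint sets $A$ and $A'$ of size at most $\beta$.

In the first execution, each $k\in A$ sends $x_k^{(i)}$ to $S_i$, each $k\in A'$ sends $0$, and each $k\notin B$ sends the common value $x_k^{(i)}$. In the second, each $k\in A'$ sends $-x^{(i)}_k$ to $S_i$, and all other sources send $0$. Nodes outside the blocks are treated like those in $S_1$.

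At $n\in S_i$, the two stored symbols differ by $G_nx^{(i)}=0$. Lemma 1 gives (i).

For (ii), consider the linear map
$$(x,z_1,\dots,z_a)\mapsto\big(G_n(x+z_i)\big)_{i,\ n\in S_i},\qquad x\in V_{[K]\setminus B},\quad z_i\in V_B.$$
By (i), its kernel is $\{0\}\times\prod_iX(S_i,B)$. Its rank is therefore the right side of (ii), and its target has dimension $t'm$. ∎

We will also use the fact that any $t$ is a sum of at most $v$ positive integers $s_i$ with
$$\sum_i\min\{s_i,m\}=\min\{t,vm\}.\tag{3}$$
Indeed, take all $s_i\ge m$ if $t\ge vm$, and all $s_i\le m$ otherwise.

### A. Converse proof for Theorems 1 and 2

Suppose that the code is $t_0$-correct for $(\beta,\infty)$.

**Step 1: A source can be masked at few nodes.** For $j\le b+1$, let
$$Y_{nj}=\Big\{z\in\mathbb F^m:G_{nj}z\in\sum_{k<j}\operatorname{Im}G_{nk}\Big\}.$$
We claim that each nonzero $z$ belongs to $Y_{nj}$ for at most $t_0-1$ nodes $n$. If $z\in Y_{nj}$, there is $x^{(n)}\in V_{[j]}$ with $x^{(n)}_j=z$ and $G_nx^{(n)}=0$. Having $t_0$ such nodes contradicts Lemma 3(i), applied with singleton blocks and $B=[j-1]$.

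**Step 2: The case $m\le b$.** Suppose $N>(m+1)(t_0-1)$. By Step 1, some node $n$ has $Y_{nj}\ne\mathbb F^m$ for every $j\le m+1$. The spaces $\sum_{k\le j}\operatorname{Im}G_{nk}$, for $0\le j\le m+1$, then increase strictly inside $\mathbb F^m$. This is impossible, which proves Theorem 1(a).

**Step 3: Choosing blocks when $m>b$.** Let $N\ge(b+1)t_0$, and let the code be $t$-correct for $(\beta,v)$. We may assume $t\le t_0$. We build disjoint blocks with the sizes in (3), one node at a time.

For the current block $S$, put $Y_j(S)=\bigcap_{n\in S}Y_{nj}$, with $Y_j(\varnothing)=\mathbb F^m$. For each $j\le b$ with $Y_j(S)\ne0$, choose a nonzero $z_j\in Y_j(S)$. Add an unused node $n$ such that $z_j\notin Y_{nj}$ for all these $j$. Such a node exists, because at most $b(t_0-1)+t-1<N$ nodes are excluded.

Each finished block then satisfies $\operatorname{codim}Y_j(S)\ge\min\{|S|,m\}$ for all $j\le b$.

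**Step 4: Counting.** The $j$-th component of any vector in $X(S,[j])$ lies in $Y_j(S)$. Hence
$$r(S,[j])-r(S,[j-1])\ge\operatorname{codim}Y_j(S),$$
and so $r(S,[b])\ge b\min\{|S|,m\}$. Lemma 3(ii) and (3) give
$$tm\ge(K-b)m+b\min\{t,vm\}.$$
Thus $t\ge K+b(v-1)$ or $t\ge m(K-b)/(m-b)$, which means $t\ge\tau_v$. This proves Theorem 2(b).

For Theorem 1(b), a code with threshold below $\tau_\infty$ would be $\tau_\infty$-correct. Taking $t_0=\tau_\infty$ and $v=\infty$ in Theorem 2(b) rules this out. ∎

### B. Converse proof for Theorem 3

Step 1 above is no longer available, since a code designed for one value of $v$ may allow a source to be masked at every node. Instead, we use the MDS property to select sources whose block ranks are large.

Take a $t$-correct code with $t=t^*_m$. By Theorem 2(a), $t\le K+b(v-1)$.

**Step 1: Making the nodes alike.** Color each set $S$ of fewer than $K$ nodes by the list $(r(S,B))_{B\subseteq[K]}$. The number of colors is bounded independently of the field. For $|S|\ge K$, the MDS property gives $r(S,B)=m|B|$.

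Apply Ramsey's theorem [15] once for each size below $K$. For large $N$, we obtain a set $M$ of $K+v(b+1)$ nodes on which $r(S,B)=r_{|S|}(B)$ depends only on $|S|$ and $B$. From now on, all nodes are taken from $M$. We set $r_s(B)=m|B|$ for all $s\ge K$.

Let $R_s(B)=r_s(B)-r_{s-1}(B)$. For $|S|=s-1$ and $n\notin S$, we have $R_s(B)=\dim G_nX(S,B)$. Therefore $R_s(B)$ is nonincreasing in $s$ and nondecreasing in $B$, and
$$0\le R_s(B)\le m,\qquad\sum_sR_s(B)=m|B|.$$

Part (c) already follows. The increments are positive until their sum reaches $m|B|$, so $r_s(B)=bm$ whenever $|B|=b$ and $s\ge bm$. Under the hypothesis of (c), the number $t'=K+b(v-1)-1$ is at least $vbm$. If $t\le t'$, Lemma 3(ii) with $v$ blocks of size at least $bm$ gives $t'\ge K+b(v-1)$, a contradiction.

**Step 2: Equal increments reveal fixed subspaces.** Call $s\in[K]$ *flat for $B$* if $R_s(B)=R_{s+1}(B)$. The next two lemmas are proved in Appendix A.

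**Lemma 4.** Let $s$ be flat for $B$, and put $p=R_s(B)$. There are $p$-dimensional subspaces $\Phi_n\subseteq\mathbb F^m$, $n\in M$, such that $G_nX(S,B)=\Phi_n$ whenever $n\notin S$ and $|S|\in\{s-1,s\}$. The space $U=\{x\in V:G_nx\in\Phi_n\text{ for all }n\in M\}$ has the following properties.

(i) $\dim U\le Kp$.

(ii) The map $x\mapsto(G_nx)_{n\in S}$ takes $U\cap V_B$ onto $\bigoplus_{n\in S}\Phi_n$ whenever $|S|\le s+1$.

(iii) $\dim(U\cap V_B)=m|B|-r_s(B)+sp\ge p|B|$.

For $j\notin B$, write $B+j=B\cup\{j\}$ and define
$$d_j(s)=m-r_s(B+j)+r_s(B).$$
Since $d_j(s-1)-d_j(s)=R_s(B+j)-R_s(B)\ge0$, this sequence decreases weakly from $d_j(0)=m$ to $d_j(K)=0$. Call $s\in[K]$ *idle for $j$* if $d_j(s)=d_j(s-1)$.

**Lemma 5.** Let $B\ne[K]$, and let $D$ be the number of $s\in[K]$ that are not flat for $B$. Then $D\le m$, and some $j\notin B$ satisfies
$$\sum_{s\text{ flat for }B,\ \text{idle for }j}d_j(s)\le m|B|-\frac{D(D+1)}2.\tag{4}$$

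Starting from the empty set, we add $b$ sources one at a time, each chosen by Lemma 5. Call the resulting set $B^*$.

**Step 3: The case $m>b$.** Here $\eta=\sqrt{b/m}$. Consider one addition of $j$ to $B$, and let $\Delta=d_j(m)$.

At most $m-\Delta$ indices in $[m]$ are not idle. So at least $\Delta-D$ of them are both flat and idle, and each of these has $d_j(s)\ge\Delta$. By (4),
$$\frac{\Delta^2}2\le\Delta(\Delta-D)+\frac{D^2}2\le m|B|.$$
The addition increases $r_m$ by $m-\Delta$. Consequently,
$$r_m(B^*)\ge bm-\sum_{i=0}^{b-1}\sqrt{2mi}\ge bm-\frac{2\sqrt2}{3}\,b\sqrt{bm}\ge(1-\eta)bm.$$
Since $r_s$ is concave and nondecreasing in $s$, we get $r_s(B^*)\ge(1-\eta)b\min\{s,m\}$ for all $s$. Lemma 3(ii), together with (3) and $t\ge K$, gives
$$t-K\ge b\big((1-\eta)\min\{K/m,\,v\}-1\big).$$

Now $\min\{K/m,v\}\ge(1-\eta^2)v_m$ and $(1-\eta)(1-\eta^2)\ge1-2\eta$. Also $v_m\ge2$, because $v\ge2$ and $K\ge2m$. Therefore
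$$t-K\ge b(v_m-1)-2\eta bv_m\ge(1-4\eta)\,b(v_m-1).$$
This is part (a) for $m>b$.

**Step 4: A rank estimate for $m\le b$.** Define the potential $\Psi(B)=\sum_{s\ge0}(m|B|-r_s(B))$. Adding $j$ to $B$ increases it by $\sum_{s=1}^Kd_j(s-1)$. We split this sum into three parts.

- Indices that are not idle contribute distinct values in $[m]$, in total at most $m(m+1)/2$.
- Idle indices that are not flat contribute at most $mD$.
- The remaining indices are bounded by (4).

Since $mD-D(D+1)/2\le m(m-1)/2$, the increase is at most $m^2+m|B|$. Hence
$$\Psi(B^*)\le bm^2+mb(b-1)/2.$$

For $i\in[m]$, let $\ell_i$ be the number of $s$ with $R_s(B^*)\ge i$. Then
$$r_s(B^*)=\sum_i\min\{s,\ell_i\},\qquad\sum_i\ell_i=bm,\qquad\Psi(B^*)=\sum_i\frac{\ell_i(\ell_i+1)}2.$$
It follows that $\sum_i(\ell_i-b)^2\le2bm(m-1)$. Put $\theta=\sqrt{\beta(m-1)}$. By the Cauchy–Schwarz inequality,
$$r_b(B^*)=bm-\frac12\sum_i|\ell_i-b|\ge m(b-\theta).$$
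Lemma 3(ii), with $v$ blocks of size at least $b$, now gives
$$\max\{t,vb\}\ge K-b+v(b-\theta).\tag{5}$$

**Step 5: A second attack for $m\le b$.** Let $C$ be any set of $b+1$ sources. Its increments sum to $(b+1)m$, so $R_{b+1}(C)\ge1$. The $m+1$ numbers $R_{b+1-m}(C),\dots,R_{b+1}(C)$ thus lie in $[m]$. Hence some $s$ with $b+1-m\le s\le b$ is flat for $C$, with $R_s(C)\ge1$.

Apply Lemma 4 to $C$ and $s$. Choose $x\in U\cap V_C$ and $j\in C$ with $x_j\ne0$, and let $B=C\setminus\{j\}$. The space $U\cap V_B$ has codimension at most $m$ in $U\cap V_C$. So for $|S|=s+1$, its image in $\bigoplus_{n\in S}\Phi_n$ has codimension at most $m$.

A complement of this image is spanned by at most $m$ vectors, each lying in a single summand. Delete the corresponding nodes. This leaves $S'\subseteq S$ with $|S'|\ge s+1-m$ such that $U\cap V_B$ maps onto $\bigoplus_{n\in S'}\Phi_n$.

Do this for $v$ disjoint sets $S_1,\dots,S_v$. For each $i$, choose $z_i\in U\cap V_B$ with $G_nz_i=G_nx$ for all $n\in S_i'$. The vectors $x-z_i$ agree outside $B$ and are nonzero at $j$. By Lemma 3(i), the sets $S'_i$ have total size less than $t$. Thus
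$$t>v(b+2-2m).\tag{6}$$

**Step 6: Combining the attacks.** If $t\ge vb$, then (5) implies part (b). Otherwise (5) says that $K-b\le v\theta$, and (6) gives
$$t>K-b-v\theta+v(b+2-2m),$$
which is again part (b).

It remains to prove part (a) for $m\le b$, where $\eta=\sqrt{m/b}$. Using $v\le2(v-1)$, we have
$$v\big(\theta+2(m-1)\big)\le(\sqrt2\,\eta+4\eta^2)\,b(v-1).$$
For $\eta\le1/4$, this is at most $4\eta b(v-1)$, so (a) follows from (b). For $\eta>1/4$, part (a) follows from $t\ge K$. ∎

## VI. Discussion and Concluding Remarks

We have shown that, for linear MDS codes with an honest majority of sources, $2\beta+1$ subsymbols are necessary and sufficient for a threshold that depends on neither $v$ nor $N$. Three questions remain.

### A. The exact threshold for every cap

We have not proved that $t^*_m=\tau_v$ for every finite $v$. For large $N$, equality holds for small $v$ by Theorem 3(c). It also holds when $m>2\beta$ and $v\ge\tau_\infty$, by Theorem 1(b), because an adversary with at least $t$ versions is unrestricted on $t$ nodes.

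Between these ranges, our converse is exact for the codes of Theorem 2(b) and asymptotic for all others. Theorem 3(a) gives no information when $m$ and $2\beta$ are within a factor of $16$ of each other. We conjecture that equality always holds for large $N$.

### B. Short codes

Some condition on $N$ is needed, since a systematic code is $N$-correct for every $v$. The condition in Theorem 1 is explicit and mild. The bound $N_0$ in Theorem 3 comes from Ramsey's theorem and is enormous. It would be useful to reduce it.

### C. Explicit codes and decoding

Our codes are random and need large fields. Explicit constructions over small fields are open. So is polynomial-time decoding from exactly $\tau_\infty$ nodes when $\beta m\gg K$.

## Appendix A: Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* Let $S\subset S'\subseteq M\setminus\{n\}$ have sizes $s-1$ and $s$. Then $G_nX(S',B)\subseteq G_nX(S,B)$. Both spaces have dimension $p$, so they are equal. The inclusion graph on the subsets of $M\setminus\{n\}$ of these two sizes is connected. Hence all these spaces equal one space $\Phi_n$. In particular, $X(S,B)\subseteq U$ whenever $|S|=s$.

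By the MDS property, $U$ embeds in the direct sum of any $K$ of the spaces $\Phi_n$. This proves (i).

For (ii), let $|S|=s+1$ and $n\in S$. The space $X(S\setminus\{n\},B)$ lies in $U\cap V_B$. It maps onto $\Phi_n$ at node $n$, and to zero at the other nodes of $S$. This gives surjectivity for $S$, and therefore for its subsets.

For $|S|=s$, the kernel of the map in (ii) is $X(S,B)$. Hence
$$\dim(U\cap V_B)=m|B|-r_s(B)+sp=\sum_i\min\{R_i(B),p\}\ge\frac pm\sum_iR_i(B)=p|B|.\qquad∎$$

*Proof of Lemma 5.* Fix $s$ that is flat for $B$, with $p$, $\Phi_n$ and $U$ as in Lemma 4. If $s$ is idle for $j$, then
$$p=R_s(B+j)\ge R_{s+1}(B+j)\ge R_{s+1}(B)=p.$$
So $s$ is also flat for $B+j$. The subspaces that Lemma 4 gives for $B+j$ contain the $\Phi_n$ and have the same dimension. They therefore equal the $\Phi_n$ and define the same $U$. By Lemma 4(iii),
$$\dim\big((U\cap V_{B+j})/(U\cap V_B)\big)=d_j(s).$$

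For different $j$, these quotients lie in different coordinate blocks of $V/V_B$. They are thus independent subspaces of $U/(U\cap V_B)$. Parts (i) and (iii) of Lemma 4 give
$$\sum_{j\notin B:\ s\text{ idle for }j}d_j(s)\le(K-|B|)\,R_s(B).$$
Sum this over the flat $s$ and average over $j\notin B$. For some $j$, the left side of (4) is at most $\sum_{s\text{ flat}}R_s(B)$.

At the $D$ indices that are not flat, the values $R_s(B)$ are distinct elements of $[m]$. So $D\le m$, and these values sum to at least $D(D+1)/2$. Since all the increments sum to $m|B|$, (4) follows. ∎

## Appendix B: Proof of Theorem 4

From $t(m-2\beta)\ge m(K-2\beta)$ we get $g\le\lceil\beta m/t\rceil\le\lceil\beta m/K\rceil\le\beta$.

**The code.** Fix distinct $\alpha_1,\dots,\alpha_K\in\mathbb F$ and choose the $w_{nk}$ at random. With $c_{nk}=w_{nk}^{\mathsf T}x_{nk}$, node $n$ stores
$$y_{n,i}=\sum_k\alpha_k^ic_{nk},\qquad0\le i<m.$$
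With high probability, the code has the following property.

**(P)** For all $T\subseteq[N]$ with $|T|\ge m$, all $e\in[m]$, and all $J\subseteq[K]$ with $|T|e\ge m|J|$, the map
$$(z_k)_{k\in J}\mapsto\Big(\sum_{k\in J}\alpha_k^i\,w_{nk}^{\mathsf T}z_k\Big)_{n\in T,\ 0\le i<e}$$
is injective.

Indeed, the $m$ columns of source $k$ are uniform in $L_k=\mathbb F^T\otimes(\alpha_k^i)_{i<e}$. For $J'\subseteq J$, we have $\dim\sum_{k\in J'}L_k=|T|\min\{e,|J'|\}\ge m|J'|$, so Lemma 2 applies. The case $|T|=K$, $e=m$, $J=[K]$ is the MDS property.

For a polynomial $\sigma=\sum_l\sigma_lX^l$ and a finite sequence $a$, write $(\sigma*a)_i=\sum_l\sigma_la_{i+l}$. This operation shortens the sequence by $\deg\sigma$ and multiplies $(\alpha^i)_i$ by $\sigma(\alpha)$. Put $\pi_B=\prod_{k\in B}(X-\alpha_k)$.

Fix $T$ with $|T|=t$, and enlarge the true adversarial set $A$ to size exactly $\beta$.

**Step 1: Checking a candidate.** Let $|\hat A|\le\beta$. An *explanation blaming $\hat A$* is an array $(c'_{nk})$ that reproduces $(y_n)_{n\in T}$ and satisfies $c'_{nk}=w_{nk}^{\mathsf T}x'_k$ for some vectors $x'_k$, $k\notin\hat A$. Finding one, or showing that none exists, amounts to solving a linear system.

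Every explanation equals the true array $(c_{nk})$. To see this, let $B=A\cup\hat A$ and apply $\pi_B$ to the identity $\sum_k\alpha_k^i(c_{nk}-c'_{nk})=0$. Since $t(m-|B|)\ge m(K-|B|)$, property (P) gives $x_k=x_k'$ for $k\notin B$. Fewer than $m$ terms remain at each node. They vanish by the independence of Vandermonde columns.

The array determines every honest $x_k$, by (P) with $J=\{k\}$ and $e=1$.

**Step 2: Finding a candidate.** For each $\Gamma\subseteq[K]$ of size $g$, solve the linear system
$$(\sigma*y_n)_i=\sum_{k\notin\Gamma}\alpha_k^i\,w_{nk}^{\mathsf T}z_k,\qquad n\in T,\quad0\le i<m-\beta.\tag{7}$$
The unknowns are the vectors $z_k\in\mathbb F^m$ and a monic polynomial $\sigma$ of degree $\beta$ that vanishes at $\alpha_k$ for all $k\in\Gamma$. If there is a solution, take any one and test $\hat A=\{k:\sigma(\alpha_k)=0\}$ as in Step 1. Stop at the first explanation found.

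We show that every $\Gamma\subseteq A$ succeeds. One solution of (7) is $\sigma=\pi_A$, with $z_k=\sigma(\alpha_k)x_k$ for $k\notin A$ and $z_k=0$ otherwise. Any solution satisfies
$$\sum_{k\notin\Gamma}\alpha_k^i\big(\sigma(\alpha_k)c_{nk}-w_{nk}^{\mathsf T}z_k\big)=0,\qquad n\in T,\quad0\le i<m-\beta.\tag{8}$$

Applying $\pi_{A\setminus\Gamma}$ removes the adversarial terms and leaves $m-2\beta+g$ equations per node. By the definition of $g$, property (P) applies with $J=[K]\setminus A$. It gives $z_k=\sigma(\alpha_k)x_k$ for all $k\notin A$.

At most $\beta\le m-\beta$ terms now remain in (8), so they too vanish individually. Hence $c_{nk}=w_{nk}^{\mathsf T}z_k/\sigma(\alpha_k)$ for every $k\notin\hat A$. The true array is thus an explanation blaming $\hat A$, and Step 1 finds it.

The decoder solves $O\big(\binom Kg+K\big)$ linear systems, each of size polynomial in $t$. ∎
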